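# When Item Inference Feeds Back: A Trichotomy for Social Item Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A social item graph combines word of mouth with the association rules of a store. Selecting seeds in it is NP-hard to approximate within $n^{1-\epsilon}$ when hyperedges are arbitrary, but a store applies one rule base to all its customers. We ask which rule bases make seed selection hard, and how much additional adoption each can produce. We classify every fixed rule base on $m$ items. If each rule has one antecedent, greedy selection has a constant ratio. If some rule has several antecedents, but no such rule lies in a closed feedback loop, the problem is approximable within $O(n^{1-1/m})$ and NP-hard to approximate within any constant. Otherwise it is NP-hard to approximate within $n^{1-\epsilon}$. Moreover, the largest factor by which item inference can raise the optimal adoption is $\Theta(n)$ if the rules contain a loop, and lies between $n^{\Omega(1)}$ and $O(n^{1-1/m})$ for every other nonempty rule base. All lower bounds hold when every item spreads on the same network with the same probabilities. They rest on a network that almost no single item can cross, but across which every rule delivers its consequent.

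## 1 Introduction

A customer may buy a product because a friend did, or because the store recommended it after her earlier purchases. Hung et al. [5] model both channels by a *Social Item Graph* (SIG), whose $n$ nodes are (customer, item) pairs. Their *Social Item Maximization Problem* (SIMP) asks for $k$ seed nodes that maximize the expected number of purchases. They prove that SIMP is NP-hard to approximate within $n^{1-\epsilon}$, and that their Hyperedge-Aware Greedy algorithm (HAG) has ratio $n$.

Their hard instances contain hyperedges whose size grows with the input. The hyperedges that motivate the model are far more regular: they are copies, one per customer, of a few association rules. This suggests two questions that we have not found in the literature. *Which rule bases make seed selection hard? How much can a given rule base add to a campaign?*

For example, suppose a store sells a DVD, a novel and a soundtrack, and has the rule {DVD, novel} → soundtrack. We show that this one rule can multiply the optimal adoption by a power of $n$ and excludes every constant approximation ratio. Still, ignoring the rule loses only a factor $O(n^{2/3})$. Adding the rule soundtrack → DVD creates a cycle, yet these statements remain true. Once soundtrack → novel is added as well, the rules can multiply adoption by $\Theta(n)$, and no ratio $n^{1-\epsilon}$ is achievable unless P = NP. What matters is whether a loop of rules regenerates *all* the antecedents it uses.

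The main challenge is that all items travel on the same friendships. An edge cannot serve as a wire for one chosen item, so the usual simulation of Boolean circuits is unavailable. We overcome this with *converters*, networks in which independent cascades are likely to meet although each is unlikely to get through.

Our contributions are as follows.

- We determine, for every rule base, whether the worst-case gain from item inference is linear or polynomial and sublinear (Theorem 1).
- We prove a trichotomy for the approximability of SIMP (Theorem 2). In particular, the hardness result of [5] holds with three items, hyperedges with two sources, and one common network.
- We improve the ratio of HAG from $n$ to $O(n^{1-1/(m+1)})$ for every rule base outside the hardest class (Corollary 1).
- We construct converters of polynomial size (Lemma 3).

Section 2 discusses related work and Section 3 defines the model. Section 4 gives the algorithms and lower bounds. Section 5 constructs the converters, and Section 6 concludes.

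## 2 Related Work

Kempe et al. [6] show that greedy selection obtains a $1-1/e-\epsilon$ fraction of the optimum under independent cascades, and that general threshold models are NP-hard to approximate within $n^{1-\epsilon}$. Mossel and Roch [8] extend the positive result to all submodular threshold functions. Schoenebeck and Tao [11] prove, as we do, hardness for a local mechanism fixed before the reduction. For one item and each "2-quasi-submodular" threshold function they obtain a factor $n^\tau$, with $\tau>0$ depending on the function. We instead keep the social influence submodular and classify the interactions between items.

Lu et al. [7] study two complementary items. Banerjee et al. [1] allow many, and obtain a $1-1/e-\epsilon$ guarantee for welfare. In the model of [1], a friendship is tested once for all items. Under that convention rules could multiply adoption by at most $m$, since every buyer would be reachable from a seeded customer in a single random graph. A SIG tests a friendship separately for each item, and this difference drives our lower bounds. Interacting epidemics have been analyzed in mean-field and random-graph models [2, 9], where cooperation can cause abrupt outbreaks [2]. Our results concern the worst case over networks.

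Two ingredients of our reductions have precedents. Chen et al. [3] use edges of small probability to reward agreement between provers, as we do in Lemma 6. The ladder of Section 4.2 restores a signal by redundancy, in the spirit of von Neumann's multiplexing [12].

## 3 Social Item Graphs with a Rule Base

### 3.1 Rules and Loops

Fix a list $I$ of $m$ items.

**Definition 1.** A *rule* $U\to i$ has a nonempty set of antecedents $U\subseteq I\setminus\{i\}$ and a consequent $i\in I$. It is *simple* if $|U|=1$ and *compound* otherwise. A *rule base* $\mathcal R$ is a set of rules.

**Definition 2.** A rule $U\to i$ lies *within* $J\subseteq I$ if $U\cup\{i\}\subseteq J$. Let $D(J)$ be the digraph on $J$ with an arc $u\to i$ for every rule $U\to i$ within $J$ and every $u\in U$. The set $J$ is a *loop* if $|J|\ge2$ and $D(J)$ is strongly connected. A loop is *compound* if some compound rule lies within it.

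**Definition 3.** A *uniform instance* consists of a directed social network $(V,E)$ with edge probabilities $p_{uv}$, a confidence $q_r\in[0,1]$ for each $r\in\mathcal R$, and a budget $k\ge1$. Its SIG has the $n=m|V|$ nodes $V\times I$, and contains

- an edge $(u,i)\to(v,i)$ of probability $p_{uv}$, for each $uv\in E$ and $i\in I$;
- a hyperedge $\{v\}\times U\to(v,i)$ of probability $q_r$, for each $v\in V$ and each rule $r=(U\to i)$.

In a *general instance*, $p_{uv}$ may also depend on the item and $q_r$ on the customer.

All our upper bounds hold for general instances, and all our lower bounds use uniform ones. Implicit constants may depend on $\mathcal R$, on $\epsilon$, and on any confidences fixed in advance.

### 3.2 Diffusion Process

We use the live-edge form of the diffusion in [5]. Each edge and hyperedge is *live* independently with its probability. The active set is the smallest set of nodes that contains the seed set $S$ and contains the destination of every live edge or hyperedge whose sources it contains. Customer $v$ *holds* $i$ if $(v,i)$ is active, and is *empty* if she holds nothing.

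The *total adoption* $\alpha(S)$ is the expected size of the active set. It is monotone in $S$. Let $\mathrm{OPT}=\max_{|S|\le k}\alpha(S)$, and let $\mathrm{OPT}_0$ be the same maximum with all confidences set to zero.

**Definition 4.** The *gain* $\Gamma(n)$ of $\mathcal R$ is the supremum of $\mathrm{OPT}/\mathrm{OPT}_0$ over instances with at most $n$ nodes.

## 4 Social Item Maximization under a Rule Base

**Theorem 1.** *Let $\mathcal R$ be nonempty.*

*(a) If $\mathcal R$ has no loop, then $\Gamma(n)=O(n^{1-1/m})$, and $\Gamma(n)=\Omega(n^c)$ for some $c>0$.*

*(b) If $\mathcal R$ has a loop, then $\Gamma(n)=\Theta(n)$.*

*The lower bounds hold for any prescribed positive confidences.*

**Theorem 2.** *For every rule base and every $\epsilon>0$, the following hold.*

*(a) If all rules are simple, a $1-1/e-\epsilon$ fraction of $\mathrm{OPT}$ can be found in randomized polynomial time.*

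*(b) If there is a compound rule but no compound loop, SIMP has a randomized polynomial-time $O(n^{1-1/m})$-approximation. It is NP-hard to approximate within any constant. It has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms.*

*(c) If there is a compound loop, SIMP is NP-hard to approximate within $n^{1-\epsilon}$.*

In the hard instances, the compound rules may have any prescribed positive confidences. The simple rules get confidence zero in (b) and a small positive constant in (c). Thus, if there are no simple rules, the classification holds for every fixed choice of positive confidences. In general some restriction on the simple rules is necessary: if all possible simple rules are present with confidence 1, the compound rules are redundant.

**Example 1.** Suppose any two of three items imply the third with confidence 1. Consider a path of $\delta^{-3/2}$ edges, each of probability $1-\delta$. A lone item crosses it with probability at most $e^{-1/\sqrt\delta}$. The full bundle is damaged only if two items fail on the same edge, so it crosses with probability at least $1-3\sqrt\delta$. Here the rules act as an erasure code. Section 4.2 obtains a comparable effect from a single rule, with no loop.

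### 4.1 Greedy Selection without Compound Rules

Our algorithm deletes all hyperedges of compound rules and runs the greedy algorithm of [6] on the remaining ordinary graph. Let $\beta$ be the optimum in that graph with $k$ seeds, and $\beta_1$ the optimum with one seed. Then $1\le\beta_1\le\beta\le k\beta_1$. With high probability the algorithm returns $S$ with $\alpha(S)\ge(1-1/e-\epsilon)\beta$. This proves Theorem 2(a).

**Lemma 1.** *If $\mathcal R$ has no compound loop, then $I$ can be partitioned into levels $I_1,I_2,\dots$ so that each rule with consequent in $I_\ell$ either has an antecedent in an earlier level, or is a simple rule within $I_\ell$. If $\mathcal R$ has no loop, the second alternative never occurs.*

*Proof.* Let $J$ be the set of items not yet placed. Take as $I_\ell$ a strongly connected component of $D(J)$ with no entering arc. Consider a rule with consequent in $I_\ell$ and no antecedent in an earlier level. It lies within $J$, and hence within $I_\ell$. It follows that $D(I_\ell)$ is the subgraph of $D(J)$ induced by $I_\ell$. So if any such rule exists, $I_\ell$ is a loop within which that rule lies. Both claims follow. ∎

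**Lemma 2.** *If $\mathcal R$ has no compound loop, then $\mathrm{OPT}\le\beta\,(3m\beta_1)^{m-1}$.*

*Proof.* Fix $S$ with $|S|\le k$. We define sets $A_\ell\subseteq V\times I_\ell$ in order. Let $C_{\ell-1}$ be the set of customers appearing in $A_1\cup\dots\cup A_{\ell-1}$, with $C_0=\emptyset$. Let $A_\ell$ be the set reachable from
$$\bigl(S\cap(V\times I_\ell)\bigr)\cup(C_{\ell-1}\times I_\ell)$$
by live social edges and live simple rules within $I_\ell$. By Lemma 1, $\bigcup_\ell A_\ell$ is closed under all live edges and hyperedges. Hence it contains the active set.

The edges used at level $\ell$ are independent of $C_{\ell-1}$. Therefore $\mathbb E|A_\ell|\le\beta+m\beta_1\,\mathbb E|C_{\ell-1}|$. The sums $\mu_\ell=\sum_{j\le\ell}\mathbb E|A_j|$ thus satisfy $\mu_1\le\beta$ and $\mu_\ell\le\beta+(1+m\beta_1)\mu_{\ell-1}$. Induction gives $\mu_\ell\le\beta(3m\beta_1)^{\ell-1}$, and there are at most $m$ levels. ∎

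In particular $\mathrm{OPT}\le(3m\beta)^m$. Since also $\mathrm{OPT}\le n$,
$$\mathrm{OPT}/\beta\le3m\,\mathrm{OPT}^{1-1/m}\le3m\,n^{1-1/m}.$$
This proves the algorithmic part of Theorem 2(b). If there is no loop, the sets $A_\ell$ use only social edges. The same proof then applies with $\beta=\mathrm{OPT}_0$ and with $\beta_1$ the best social spread of one seed. This gives the upper bound in Theorem 1(a).

**Corollary 1.** *If $\mathcal R$ has no compound loop, HAG with exact evaluation of $\alpha$ has ratio $O(n^{1-1/(m+1)})$.*

*Proof.* Let $A$ be its total adoption. HAG selects $k$ seeds, so $A\ge k$. Its first iteration maximizes the adoption per seed over candidates that include the source of every simple edge, so $A\ge\beta_1$. Lemma 2 gives $\mathrm{OPT}\le(3mA)^{m+1}$, and we conclude as above. ∎

### 4.2 Amplification of Diffusion

A *gadget* is an acyclic social network with an entrance $s$ and an exit $t$. The following lemma is proved in Section 5.

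**Lemma 3 (converters).** *Fix $q>0$. For every $\eta\in(0,1/2]$, one can construct in time $\eta^{-O(1)}$ a gadget with two properties.*

*(C1) For each item, the probability of a live social path from $s$ to $t$ is at most $\eta$.*

*(C2) For each rule $U\to i$ of confidence at least $q$, if $U$ is seeded at $s$, then $t$ holds $i$ with probability at least $1-\eta$.*

*Proof of the lower bound in Theorem 1(a).* Let the converter have $g$ customers, and put $b=\lceil1/\eta\rceil$. Take $b$ converters with a common entrance. Join each exit to $bg$ new customers by edges of probability 1, and let $k=m$.

Seeding all items at the entrance gives $\mathrm{OPT}\ge b^2g/2$, by (C2). Without rules, a seed at the entrance reaches at most $b(g+\eta bg)\le3bg$ nodes in expectation, by (C1). Any other seed reaches at most $2bg$ nodes. Hence $\mathrm{OPT}/\mathrm{OPT}_0\ge1/(6m\eta)$, while $n=\eta^{-O(1)}$. ∎

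Loops allow converters to be used repeatedly. Put $\lambda=\lceil2\ln(8m)\rceil$.

**Definition 5.** The *ladder* of width $w\ge\max(16,\lambda)$ and depth $L$ over a gadget has layers $0,\dots,L$. Layer $\ell$ has $w_\ell=2^\ell w$ customers called *ports*. Each port of layer $\ell+1$ is the exit of its own copy of the gadget. Every port of layer $\ell$ has an edge of probability $\lambda/w_\ell$ to the entrance of each of these copies.

If the gadget has $g$ customers, the ladder has at most $2gw_L$.

**Lemma 4.** *Suppose that when $J$ is seeded at the entrance of the gadget, its exit holds $J$ with probability at least $7/8$. Suppose the ports of layer 0 receive $J$ independently, each with probability at least $3/4$. Then the total adoption is at least $w_L/4$.*

*Proof.* Condition on layers $0,\dots,\ell$, and suppose at least half the ports of layer $\ell$ hold $J$. An entrance of the next layer fails to receive all of $J$ with probability at most $me^{-\lambda/2}\le1/8$. So the ports of layer $\ell+1$ hold $J$ independently, each with probability at least $3/4$. By Hoeffding's inequality, the probability that in some layer fewer than half the ports hold $J$ is at most $\sum_{\ell\ge0}e^{-w_\ell/8}<1/2$. ∎

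*Proof of Theorem 1(b).* Clearly $\Gamma(n)\le n$. Let $J$ be a loop. Build a ladder of constant width $w$ over the converter with $\eta=1/(8m\lambda)$, and let $k=mw$. Each item of $J$ is the consequent of a rule within $J$. By (C2), the converter therefore passes $J$ with probability at least $1-m\eta\ge7/8$. Seeding $J$ at all ports of layer 0 gives $\mathrm{OPT}=\Omega(n)$, by Lemma 4.

Without rules, an item at a port enters at most $2\lambda$ converters of the next layer in expectation. It reaches at most $2\lambda\eta\le1/2$ of their exits in expectation. Summing a geometric series, each seed reaches $O(1)$ nodes. Hence $\mathrm{OPT}_0=O(1)$. ∎

The exponent $1-1/m$ in Theorem 1(a) has the right form.

**Proposition 1.** *The loop-free rule base $i_1\to i_2,\ \dots,\ i_{m-1}\to i_m$ has $\Gamma(n)=\Omega(n^{1-5/(m+4)})$.*

*Proof.* Let all confidences be 1. For large $L$, put $k=L^3$ and $W=kL\binom{L+m}{m-1}$. Take layers $0,\dots,L$ of $W$ customers each, with all edges from each layer to the next having probability $1/W$. Then $n=O(L^{m+4})$ and $\mathrm{OPT}_0\le k(L+1)$.

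Seed $i_1$ at $k$ customers of layer 0. We claim that, with high probability, for all $\ell$ and $j$ at least
$$x_\ell^j=k(1-2/L)^\ell\binom{\ell+j-1}{j-1}$$
customers of layer $\ell$ hold $i_j$. This is true for $\ell=0$. Assume it for $\ell$, and put $x=\sum_{j'\le j}x_\ell^{j'}=x_{\ell+1}^j/(1-2/L)$. Then $k/16\le x\le W/L$.

A customer holds $i_j$ once she receives any of $i_1,\dots,i_j$. So the count in layer $\ell+1$ is binomial with mean at least $W(1-e^{-x/W})\ge(1-1/L)x$. By Chernoff's bound it is below $(1-2/L)x$ with probability $e^{-\Omega(L)}$. A union bound proves the claim. Hence $\mathrm{OPT}=\Omega(kL^m)$, and the gain is $\Omega(L^{m-1})$. ∎

### 4.3 Hardness Results

Fix positive confidences for the compound rules.

**Definition 6.** A gadget is an *$\eta$-filter from $A$ to $A'$* if the following hold with all rules in force.

- (F1) If $A$ is seeded at the entrance, the exit holds $A'$ with probability at least $1-\eta$.
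- (F2) If only one item is seeded at the entrance, the exit is empty with probability at least $1-\eta$.

**Lemma 5.** *(a) If $U\to i$ is compound and all simple rules have confidence zero, the converter is an $\eta$-filter from $U$ to $\{i\}$.*

*(b) If $J$ is a compound loop, then for every $\eta\in(0,1/2]$ and every sufficiently small positive confidence $q'$ of the simple rules, there is an $\eta$-filter from $J$ to $J$.*

*Proof.* A lone item triggers no compound rule, so (a) follows from Lemma 3.

For (b), take a converter for the compound rules with parameter $\eta/(2m)$, and let $g$ be its size. Require $q'\le\eta/(2gm^2)$. Append to its exit a path whose edges have probability 1. The path consists of $m$ segments, each of $\lceil\ln(2m^3/\eta)/q'\rceil$ customers, and its last customer is the new exit.

With probability at least $1-\eta/2$, no simple rule is live inside the converter. A lone item then remains alone there, and (C1) gives (F2).

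For (F1), let $H\neq\emptyset$ be the set of consequents of compound rules within $J$. By (C2), all of $H$ reaches the path with probability at least $1-\eta/2$. For $i\in J$, take a shortest path from $H$ to $i$ in $D(J)$. Its arcs enter items outside $H$, so they come from simple rules. There are fewer than $m$ of them. With probability at least $1-\eta/2$, every simple rule is live somewhere in every segment. In that case the exit holds $J$. ∎

A *transmission* into an entrance is a live incoming social edge of the SIG whose source is active. Given the state of the in-neighbors, transmissions are independent. Suppose their expected number is at most $\nu$, and the filter contains no seed. Two or more occur with probability at most $\nu^2$, so (F2) gives
$$\Pr[\text{the exit is nonempty}]\le\nu^2+\eta\nu.\tag{1}$$

We reduce from Label Cover, in the form given by the PCP theorem, Feige's regular version of 3-SAT [4] and Raz's parallel repetition theorem [10].

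**Fact.** *For every integer $h\ge1$, a 3-CNF formula of size $N$ can be transformed in time $N^{O(h)}$ into a simple biregular bipartite graph on $X\cup Y$, label sets $\Sigma_X,\Sigma_Y$, and maps $\varphi_{xy}:\Sigma_X\to\Sigma_Y$ on the edges. Vertices of $Y$ have degree $d\ge2^h$. An edge $xy$ is satisfied if $\varphi_{xy}$ maps the label of $x$ to the label of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\gamma=16^{-h}$.*

Taking several copies of $Y$ preserves these properties. So we may assume that $w:=|Y|\ge\max(N,|X|/\gamma)$. We take $h$ large enough that $w\ge\max(16,\lambda)$ and $d\ge\lambda$.

Given an $\eta$-filter from $A$ to $A'$ with $\eta\le1/8$, we build the *test network*. It has

- a customer $(x,\sigma)$ for each $x\in X$ and $\sigma\in\Sigma_X$;
- a customer $(x,y,\tau)$ for each edge $xy$ and $\tau\in\Sigma_Y$;
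- a filter $F_{y,\tau}$ for each $y\in Y$ and $\tau\in\Sigma_Y$;
- a port $o_y$ for each $y\in Y$.

Edges of probability 1 go from $(x,\sigma)$ to $(x,y,\varphi_{xy}(\sigma))$, and from the exit of $F_{y,\tau}$ to $o_y$. An edge of probability $\lambda/d$ goes from $(x,y,\tau)$ to the entrance of $F_{y,\tau}$. The budget is $k=m|X|\le m\gamma w$.

For a seed set $S$ with $|S|\le k$, let $\Lambda_x$ be the set of labels $\sigma$ such that $(x,\sigma)$ carries a seed. Let $z(y,\tau)$ be the fraction of neighbors $x$ of $y$ with $\tau\in\varphi_{xy}(\Lambda_x)$. Put $u_y=\max_\tau z(y,\tau)$, and let $\bar u$ be the average of $u_y$ over $Y$. Call $S$ *scattered* if $\bar u\le2m\sqrt\gamma$. This can be checked in polynomial time.

**Lemma 6.** *(a) If the formula is satisfiable, some seed set delivers $A'$ to the ports independently, each with probability at least $3/4$.*

*(b) If the formula is unsatisfiable, every seed set is scattered.*

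*(c) For a scattered seed set, the number of nonempty ports is stochastically dominated by a sum of independent Bernoulli variables of total mean at most $\kappa w$, where $\kappa=m^2\lambda(3\gamma^{1/4}+\eta)$.*

*Proof.* (a) Take a satisfying labeling $(\sigma_x,\tau_y)$, and seed $A$ at each $(x,\sigma_x)$. The entrance of $F_{y,\tau_y}$ has $d$ in-neighbors holding $A$. It misses some item of $A$ with probability at most $me^{-\lambda}\le1/8$. Now apply (F1). Different $y$ use disjoint random choices.

(b) The average of $|\Lambda_x|$ over $X$ is at most $m$. By regularity, at most a fraction $m\sqrt\gamma$ of the edges have $|\Lambda_x|>\gamma^{-1/2}$. Label each $y$ by a maximizer of $z(y,\cdot)$, and each $x$ by a random element of $\Lambda_x$ (arbitrarily if $\Lambda_x$ is empty). The expected satisfied fraction is at least $(\bar u-m\sqrt\gamma)\sqrt\gamma$, and it is at most $\gamma$. Hence $\bar u\le(m+1)\sqrt\gamma$.

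(c) By monotonicity, we may give all items to each seeded customer $(x,\sigma)$. The ports are then independent. At most $k$ vertices $y$ have a seed at $o_y$, in some $F_{y,\tau}$, or at some $(x,y,\tau)$.

For any other $y$, apply (1) to $F_{y,\tau}$ with $\nu=m\lambda z(y,\tau)$. Write $v_y=\sum_\tau z(y,\tau)$. Then $o_y$ is nonempty with probability at most
$$\min(1,m^2\lambda^2u_yv_y)+\eta m\lambda v_y\le m\lambda\sqrt{u_yv_y}+\eta m\lambda v_y.$$
By regularity, the average of $v_y$ is at most $m$. By Cauchy–Schwarz, the expected fraction of nonempty ports is at most
$$m\gamma+m\lambda\sqrt{2m^2\sqrt\gamma}+\eta m^2\lambda\le\kappa.\qquad∎$$

Both reductions below show that, for a satisfiable formula, OPT exceeds the adoption of every scattered set by some factor. An algorithm with a smaller ratio must then return a set that is not scattered. By Lemma 6(b), testing its output decides the formula. For randomized algorithms, the same argument gives a randomized decision procedure. Let $n_0$ be the number of customers in the test network.

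*Proof of hardness in Theorem 2(b).* Use the filter of Lemma 5(a) with $\eta=\gamma^{1/4}$. Join each port to $M=n_0+k$ new customers by edges of probability 1. For a satisfiable formula, $\mathrm{OPT}\ge3wM/4$. A scattered set has adoption at most
$$m(n_0+k+\kappa wM)=O(\gamma^{1/4})\,wM,$$
because $w\ge1/\gamma$. The gap is $\Omega(2^h)$, and $n=N^{O(h)}$.

Constant $h$ gives every constant gap. Taking $h=\lceil\log^bN\rceil$ with $b/(b+1)>1-\epsilon$ gives a quasi-polynomial reduction with gap exceeding $2^{\log^{1-\epsilon}n}$. ∎

*Proof of Theorem 2(c).* Let $J$ be a compound loop, and put $\delta=1/(16m^2\lambda^2)$. Choose constants $\eta$ and $h$ such that
$$\eta\le\frac1{16m\lambda},\qquad\kappa\le\frac\delta2,\qquad m\gamma\le\frac\delta2.$$
Use the filter of Lemma 5(b), whose size $g$ is constant. Make the ports of the test network layer 0 of a ladder over this filter, with depth $L=\lceil(2/\epsilon)\log_2n_0\rceil$. We may assume $\epsilon<1$. Then $n$ is polynomial in $N$, $n\ge n_0^{2/\epsilon}$, and $n=O(w_L)$. For a satisfiable formula, Lemmas 6(a) and 4 give $\mathrm{OPT}=\Omega(n)$.

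Now let $S$ be scattered. Its seeds may lie anywhere, including inside the ladder. Let $P_\ell$ be the number of nonempty ports in layer $\ell$. By Lemma 6(c) and Chernoff's bound, $P_0\le\delta w$ except with probability $e^{-\delta w/6}$.

Condition on layers $0,\dots,\ell$, and suppose $P_\ell\le\delta w$. Each filter of the next layer receives at most $\nu=m\lambda\delta w/w_\ell$ transmissions in expectation. By (1), the expected number of seedless filters with a nonempty exit is at most
$$2w_\ell(\nu^2+\eta\nu)\le2m\lambda\delta w\,(m\lambda\delta+\eta)\le\delta w/4.$$
These filters are independent, and at most $k\le\delta w/2$ filters contain a seed. So $P_{\ell+1}\le\delta w$ except with probability $e^{-\delta w/12}$. Under the same conditioning, the expected number of filters that receive any transmission is at most $2w_\ell\nu\le w$.

A filter with no seed and no transmission is empty. Summing over the layers,
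$$\alpha(S)\le mn_0+mg(k+Lw)+n(L+1)e^{-\delta w/12}=O(n_0\log n_0)=o(n^\epsilon),$$
where we used $N\le w\le n_0$. For large $N$ the gap exceeds $n^{1-\epsilon}$. ∎

## 5 Construction of Converters

It remains to prove Lemma 3. We need a customer who is reached by all antecedents of a rule and from whom the consequent reaches the exit, even though each item alone is unlikely to cross.

### 5.1 Modules

**Definition 7.** A *module* is an acyclic network with an exit $t$ and an entry probability $\pi_v$ for each vertex $v$. A *cascade* is obtained by entering each $v$ independently with probability $\pi_v$, sampling the edges, and taking the set $R$ reachable from the entered vertices. A *reverse cascade* is the set $B$ of vertices that reach $t$ in a sample of the edges. Its *weight* is $Z=\sum_{v\in B}\pi_v$.

**Lemma 7.** *For every $j\ge0$ there are constants $\theta_j>0$ and $T_j$ with the following property. For each integer $T\ge T_j$, one can construct in time $T^{O(1)}$ a module such that*
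$$\frac1T\Bigl(1-\frac1T\Bigr)\le\mathbb EZ\le\frac1T,\qquad\mathbb EZ^2\le\frac{2j+1}{T^2},\tag{2}$$
*and such that independent cascades $R_1,\dots,R_j$ and an independent reverse cascade $B$ satisfy*
$$\Pr[B\cap R_1\cap\dots\cap R_j\ne\emptyset]\ge\theta_j.\tag{3}$$

The induction adds one cascade at a time. We give the previous module a rarely entered hub that floods it. We then arrange copies in $T$ layers, tuned so that cascades neither grow nor shrink. The reverse cascade meets about $T$ copies in each layer and about $T^2$ in total. Crossing depends on the first number, while meeting depends on the second.

*Proof.* For $j=0$, take a single vertex with $\pi_t=1/T$, and $\theta_0=1$. For $j\ge1$, put
$$a=\frac1{2T^2},\qquad W=T^8,\qquad K=2j-1,$$
and assume $T\ge\max(T_{j-1},K+2)$.

**Construction.** Let $H$ be the module for $j-1$ with parameter $2T^2$. A *cell* is a copy of $H$ together with a *hub*. The hub has entry probability $a$ and an edge of probability 1 to every vertex of $H$. It belongs to every reverse cascade of the cell, so the weight of a cell is $Z^+=Z_H+a$. By (2) for $H$,
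$$\mu:=\mathbb E\frac{Z^+}{2a}\in\Bigl[1-\frac a2,\,1\Bigr],\qquad\mathbb E\Bigl(\frac{Z^+}{2a}\Bigr)^2\le\frac{K+1}2\le K.$$

Below, $\pi_v$ denotes the entry probability of $v$ in its cell. The new module has $T$ layers of $W$ cells.

- The exit of each cell in layer $\ell<T$ has an edge of probability $\pi_v/(2aW)$ to each vertex $v$ of layer $\ell+1$.
- The exit of each cell in layer $T$ has an edge of probability $T/W$ to a new exit $t$.
- Vertices of layer 1 keep their entry probabilities. All other vertices get entry probability zero.

For fixed $j$, the size is polynomial in $T$.

**The reverse cascade.** Let $N_\ell$ be the number of cells in layer $\ell$ whose exit lies in $B$. Let $M_\ell$ be the sum of $Z^+/(2a)$ over these cells, and put $M_{T+1}=T$. The weight of the new module is $Z=M_1/T^2$.

Condition on the layers after $\ell$, and write $M=M_{\ell+1}$. The edges from one exit of layer $\ell$ into $B$ have total probability $M/W$. So $N_\ell$ is binomial, with mean between $M-M^2/(2W)$ and $M$, and with second moment at most $M^2+M$. Given $N_\ell$, the variable $M_\ell$ is a sum of $N_\ell$ independent copies of $Z^+/(2a)$. It has mean $\mu N_\ell$ and second moment at most $N_\ell^2+KN_\ell$.

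It follows that $\mathbb EM_\ell\le\mathbb EN_\ell\le T$. The second moment grows by at most $(K+1)T$ per layer, so
$$\mathbb EN_\ell^2,\ \mathbb EM_\ell^2\le(K+2)T^2=(2j+1)T^2.$$
The mean drops per layer by at most
$$\frac{aT}2+\frac{(K+2)T^2}{2W}\le\frac1{2T}.$$
Hence $\mathbb EN_\ell\ge\mathbb EM_\ell\ge T-1/2$, which proves (2). The total $N_*=\sum_\ell N_\ell$ satisfies
$$T^2/2\le\mathbb EN_*\le T^2,\qquad\mathbb EN_*^2\le(2j+1)T^4.\tag{4}$$

**The forward cascades.** Generate a cascade layer by layer, using an independent uniform variable $\xi_v\in[0,1]$ for each vertex. A vertex $v$ is entered from outside its cell when $\xi_v$ is at most its *threshold*. In layer 1 the threshold is $\pi_v$. In layer $\ell+1$ it is $1-(1-\pi_v/(2aW))^{F_\ell}$, where $F_\ell$ counts the reached exits of layer $\ell$. This gives the correct distribution.

Put $x_\ell=(1-(K+2)a)^{\ell-1}$, which lies in $[1/2,1]$ for $\ell\le T$. Call layer $\ell$ *good* if each of its thresholds is at least $1-e^{-x_\ell\pi_v}$. Layer 1 is good. In a good layer, the exits are reached independently, each with probability at least
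$$\mathbb E\bigl[1-e^{-x_\ell Z^+}\bigr]\ge2ax_\ell(\mu-aK)\ge2ax_\ell\bigl(1-(K+1)a\bigr)\ge a/2.$$
Chernoff's bound with relative deviation $a$ gives $F_\ell\ge2aWx_{\ell+1}$, except with probability $e^{-a^3W/4}=e^{-T^2/32}$. That inequality makes layer $\ell+1$ good. So all layers of all $j$ cascades are good, except with probability $jTe^{-T^2/32}$.

Call $v$ *marked* in a cascade if $\xi_v\le\pi_v/4$. The marks are independent. In a good layer every marked vertex is entered, since $1-e^{-\pi_v/2}\ge\pi_v/4$.

**The meeting.** Call a cell *successful* if all of the following hold.

1. Its exit lies in $B$.
2. Its hub is marked in cascade $j$.
3. Some vertex of its copy of $H$ reaches the cell's exit in the reverse sample, and in each of the cascades $1,\dots,j-1$ is reachable inside that copy from a marked vertex.

For a given cell these three events are independent. The second has probability $a/4$. The third has probability at least $4^{1-j}\theta_{j-1}$. Indeed, the marks can be obtained by retaining each entered vertex of $H$ with probability $1/4$. When the event in (3) occurs for $H$, it suffices to retain one suitable vertex in each of the $j-1$ cascades.

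Let $Q$ count the successful cells. By (4),
$$\mathbb EQ\ge\frac{T^2}2\cdot\frac a4\cdot4^{1-j}\theta_{j-1}=4^{-j-1}\theta_{j-1}.$$
Also, $Q$ is at most the number of cells satisfying conditions 1 and 2. Given $B$, that number is binomial with parameters $N_*$ and $a/4$. So (4) gives $\mathbb EQ^2\le2j+1$. By the second moment inequality,
$$\Pr[Q\ge1]\ge\frac{(\mathbb EQ)^2}{\mathbb EQ^2}\ge\frac{16^{-j-1}\theta_{j-1}^2}{2j+1}=:2\theta_j.$$

Suppose all layers are good and some cell is successful. Cascade $j$ enters its hub and covers the whole cell. So the vertex in condition 3 lies in $B\cap R_1\cap\dots\cap R_j$. Choosing $T_j$ so that $jTe^{-T^2/32}\le\theta_j$ for all $T\ge T_j$ proves (3). ∎

### 5.2 From Modules to Converters

*Proof of Lemma 3.* Put $b=\lceil\ln(1/\eta)/(q\theta_m)\rceil$ and $T=\max(T_m,\lceil b/\eta\rceil)$. Take $b$ copies of the module of Lemma 7 for $j=m$. Add an entrance $s$ with an edge of probability $\pi_v$ to every vertex $v$. Join the $b$ exits to a new exit $t$ by edges of probability 1. The size is $\eta^{-O(1)}$.

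A live path from $s$ crosses a given copy with probability at most $\mathbb EZ\le1/T$. A union bound gives (C1).

For (C2), seed $U$ at $s$ and consider one copy. The social edges of the items in $U$ generate $|U|\le m$ independent cascades. Since $i\notin U$, the social edges of $i$ generate an independent reverse cascade. By (3), these sets have a common customer with probability at least $\theta_m$. Choose one such customer using only the social edges. Her hyperedge for $U\to i$ is live with probability at least $q$, and then $t$ holds $i$. The copies are independent, so all of them fail with probability at most $(1-q\theta_m)^b\le\eta$. ∎

## 6 Conclusion

For a fixed rule base, feedback determines the worst-case behavior of a social item graph. Any rule can amplify a campaign polynomially, and linear amplification is possible exactly when the rules contain a loop. Assuming P ≠ NP, compound rules exclude constant approximation ratios, and compound loops exclude every ratio $n^{1-\epsilon}$. Without a compound loop, greedy selection that ignores the compound rules achieves $O(n^{1-1/m})$.

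We have not determined the exact exponent in Theorem 1(a) or the exact ratio in Theorem 2(b). Our hard networks are directed, and the classification does not cover hyperedges that combine purchases of several customers. The complexity of SIMP when simple rules have prescribed large confidences also remains open.

## References

[1] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. Maximizing welfare in social networks under a utility driven influence diffusion model. In *SIGMOD*, 2019. arXiv:1807.02502.

[2] L. Chen, F. Ghanbarnejad, W. Cai, and P. Grassberger. Outbreaks of coinfections: the critical role of cooperativity. *Europhysics Letters*, 2013. arXiv:1307.2404.

[3] W. Chen, F. Li, T. Lin, and A. Rubinstein. Combining traditional marketing and viral marketing with amphibious influence maximization. In *EC*, 2015. arXiv:1507.03328.

[4] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

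[5] H.-J. Hung, H.-H. Shuai, D.-N. Yang, L.-H. Huang, W.-C. Lee, J. Pei, and M.-S. Chen. When social influence meets item inference. arXiv:1502.07439, 2015.

[6] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[7] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB*, 2015. arXiv:1507.00317.

[8] E. Mossel and S. Roch. Submodularity of influence in social networks: from local to global. *SIAM Journal on Computing*, 39(6), 2010.

[9] M. E. J. Newman and C. R. Ferrario. Interacting epidemics and coinfection on contact networks. *PLoS ONE*, 2013. arXiv:1305.4648.

[10] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[11] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

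[12] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.
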